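# A conservation law for evolutionary games on hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether cooperation spreads through a population depends on the groups in which its members interact. Wang, Yi, Hong, Chen and Yan gave weak-selection, mean-field thresholds for the public goods game on weighted hypergraphs under five updating rules. We give a short proof based on one observation: each rule satisfies detailed balance, so a quadratic function of the state is conserved up to an error of second order in the selection intensity. Comparing its initial and final values proves their formulas for four rules on any connected hypergraph with a hyperedge smaller than the population. For the fifth rule, death-birth, it proves their formula when, in addition, the order or the hyperdegree is constant. In general this formula needs an explicit correction, which we show cannot be dropped. The same function gives the exact first-order fixation probability of the stochastic process, whose thresholds can differ from the mean-field ones.

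## Introduction

Cooperators pay for benefits that others enjoy, yet population structure can allow them to prevail, both in pairs and in groups<sup>1-3</sup>. Wang *et al.*<sup>4</sup> studied this effect for public goods games (PGGs) on weighted hypergraphs. They considered higher-order death-birth (HDB), imitation (HIM) and pair-comparison (HPC) updating, together with group inner comparison (GIC) and group mutual comparison (GMC). Their main result, obtained in an individual-based mean-field approach, is a closed formula for the critical enhancement factor of each rule.

The existing derivation, also used in two later papers<sup>5,6</sup>, expands the drift around neutrality, traces states back to the initial cooperator, and eliminates the resulting integrals or infinite sums of walk probabilities. Exact treatments of stochastic evolution on graphs<sup>7-9</sup> and hypergraphs<sup>10</sup> combine a perturbation formula with the duality between neutral drift and coalescing random walks. Here, we replace these steps by a conservation law. All five rules are handled by one identity, and the thresholds come from evaluating a quadratic function at two states.

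The result of ref. 4 requires two qualifications. First, its HDB formula is false on some hypergraphs even within the mean-field approach, so we prove a corrected formula. Second, none of the five formulas is exact for the stochastic process on every hypergraph. We therefore also prove the exact counterpart, and we give a counterexample for each point. For related games on pairwise networks, ref. 6 already notes that the mean-field thresholds are approximate and that group games call for a further approximation.

Our ingredients have precedents. At neutrality the conserved quantity is the degree-weighted mean of the voter model<sup>11</sup>. The balancing weights for HDB and HIM are those of biased random walks<sup>12</sup>, and adding a small corrector to a conserved quantity is the perturbed test function method<sup>13</sup>. Our contribution is to use the balancing weights as the gradient of the conserved quantity. The proofs assume no result from these works.

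## Results

### Random walks and updating rules on hypergraphs

Consider a finite connected hypergraph with vertex set $\mathcal V$ of size $N\ge2$. Each hyperedge $e$ has weight $w_e>0$ and order $g_e\ge2$. The hyperdegree of vertex $i$ is $k_i=\sum_{e\ni i}w_e$. Put $K=\sum_i k_i$ and $\pi_i=k_i/K$. The random walks without and with self-loops have transition matrices

$$P_{ij}=\frac1{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e-1}\quad(i\ne j),\qquad P_{ii}=0,\qquad Q_{ij}=\frac1{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e}.$$

Both are self-adjoint for the inner product $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_i$ for the indicator of vertex $i$, $\pi(x)=\langle\mathbf 1,x\rangle$, and $\bar x_e$ for the unweighted average of $x$ over a set $e$. The parameters of ref. 4 are

$$\theta^{(n,m)}=\sum_i\pi_i(P^nQ^m)_{ii},\qquad \tilde N=\frac1{\sum_i\pi_i^2},\qquad \langle g\rangle=\frac{\sum_ew_eg_e}{\sum_ew_e}=\frac1{\theta^{(0,1)}},$$

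where the mean order counts hyperedges with their weights.

Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. With unit cost and enhancement factor $r$, the payoff and fitness vectors are

$$f=(rQ-I)s,\qquad F=\mathbf 1+\delta f.$$

Throughout, the hypergraph and $r$ are fixed and $\delta\to0$. Implied constants may depend on both.

An updating vertex $i$ chooses a hyperedge $e\ni i$ and then a vertex $j\in e$ to copy (Table 1). We let each vertex update at rate 1, or at rate 2 under HPC; the clock does not affect fixation. Multiplying the probabilities of the successive choices, we find that $i$ copies $j\ne i$ at the rate $T_{ij}(s)$ given by

$$\pi_iT_{ij}=\sum_{e\ni i,j}c_e\lambda_{eij}.\tag{1}$$

Here $c_e=w_e/(K(g_e-1))$ if the replacement walk $W$ is $P$, and $c_e=w_e/(Kg_e)$ if it is $Q$. At $\delta=0$ we have $\lambda_{eij}=1$ and $T_{ij}=W_{ij}$.

| Rule | Choose $e$ in proportion to | Choose $j$ | $W$ | $\lambda_{eij}$ | $U_i$ | $M$ |
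|---|---|---|---|---|---|---|
| HDB | $w_e\bar F_{e\setminus i}$ | in $e\setminus i$, in proportion to $F_j$ | $P$ | $F_j/(PF)_i$ | $F_i(PF)_i$ | $I+P$ |
| HIM | $w_e\bar F_e$ | in $e$, in proportion to $F_j$ | $Q$ | $F_j/(QF)_i$ | $F_i(QF)_i$ | $I+Q$ |
| HPC | $w_e$ | uniformly in $e\setminus i$; copy with probability $F_j/(F_i+F_j)$ | $P$ | $2F_j/(F_i+F_j)$ | $F_i$ | $I$ |
| GIC | $w_e$ | in $e$, in proportion to $F_j$ | $Q$ | $F_j/\bar F_e$ | $F_i$ | $I$ |
| GMC | $w_e\bar F_e$ | uniformly in $e\setminus i$ | $P$ | $\bar F_e/(QF)_i$ | $(QF)_i$ | $Q$ |

**Table 1. The five updating rules.** The last two columns define the balancing weights $U$ and a matrix $M$ with $U=\mathbf 1+\delta Mf+O(\delta^2)$.

### Mean-field conditions for the emergence of cooperation

The individual-based mean-field approach neglects correlations and replaces each strategy by its probability $s_i\in[0,1]$. The state then follows

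$$\dot s_i=v_i(s):=\sum_{j\ne i}T_{ij}(s)(s_j-s_i).\tag{2}$$

For small $\delta$, the solution starting from $\mathbf 1_u$ converges to a constant vector $\rho_u\mathbf 1$ (see Methods). The mean-field fixation probability is $\rho_{\rm C}^{\rm mf}=N^{-1}\sum_u\rho_u$.

Set $L=I-W$, and let $\mu\in\{1,2\}$ be the common row sum of $M$. Define the quadratic form

$$\Psi(s)=\int_0^\infty\big\langle L\exp(-tL)s,\ (MQ-QM)\exp(-tL)s\big\rangle\,dt.\tag{3}$$

It is identically zero for HIM, HPC, GIC and GMC, because there $M$ commutes with $Q$. Finally, put

$$\alpha_i=\pi_iM_{ii}-\mu\pi_i^2,\qquad \beta_i=\pi_i(MQ)_{ii}-\mu\pi_i^2+\Psi(\mathbf 1_i).$$

Their sums $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$ follow directly from the definitions and are listed in Table 2, where $\kappa=\sum_i\Psi(\mathbf 1_i)$.

| Rule | Numerator $\tilde N\alpha$ | Denominator $\tilde N\beta$ |
|---|---|---|
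| HDB | $\tilde N-2$ | $\tilde N/\langle g\rangle+\tilde N\theta^{(1,1)}-2+\tilde N\kappa$ |
| HIM | $\tilde N+\tilde N/\langle g\rangle-2$ | $\tilde N/\langle g\rangle+\tilde N\theta^{(0,2)}-2$ |
| HPC, GIC | $\tilde N-1$ | $\tilde N/\langle g\rangle-1$ |
| GMC | $\tilde N/\langle g\rangle-1$ | $\tilde N\theta^{(0,2)}-1$ |

**Table 2. Mean-field critical enhancement factors $r^*=\alpha/\beta$.** Omitting $\kappa$ gives Fig. 2A of ref. 4.

**Theorem 1.** *On any connected weighted hypergraph and for each of the five rules,*

$$\rho_{\rm C}^{\rm mf}=\frac1N+\frac{\delta}{2N}(r\beta-\alpha)+O(\delta^2).\tag{4}$$

*Thus, when $\beta>0$, weak selection favors cooperation for $r>r^*=\alpha/\beta$ and opposes it for $r<r^*$.*

*Suppose that the rule is not HDB, or that all orders are equal, or that all hyperdegrees are equal. Then $\kappa=0$, and $\beta>0$ unless every hyperedge is $\mathcal V$.*

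If every hyperedge is $\mathcal V$, then $Q_{ij}=\pi_j$ and all the denominators vanish, as they do in ref. 4. For HDB on the two unit-weight hyperedges $\{1,2,3\}$ and $\{3,4\}$, we find $\kappa=1/600$. The mean-field threshold is then $264/95$, whereas the uncorrected formula gives $264/94$.

### Comparison between mean-field and stochastic evolution

Let $\rho_{\rm C}$ be the fixation probability of a uniformly placed cooperator in the Markov chain on $\{0,1\}^N$. Define

$$\tau_i=1+\sum_{u\in\mathcal V}\mathbb E_{\mathbf 1_u}^{\delta=0}\big[\text{number of strategy changes of vertex }i\big].$$

**Theorem 2.** *On any connected weighted hypergraph and for each of the five rules,*

$$\rho_{\rm C}=\frac1N+\frac{\delta}{2N}\sum_i\tau_i(r\beta_i-\alpha_i)+O(\delta^2).\tag{5}$$

To first order, correlations therefore only reweight the vertices. Table 2 is exact when the $\tau_i$ are equal, as on vertex-transitive hypergraphs, or when $(\alpha_i,\beta_i)$ does not depend on $i$. On a weighted triangle it fails to be exact for all five rules (Table 3).

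The $\tau_i$ turn out to be the remeeting times of Allen *et al.*<sup>8</sup>, and Theorem 2 is a form of the known weak-selection expansion<sup>7-9</sup>, proved here without duality. Equalizing remeeting times is a known approximation on graphs<sup>14</sup>. A parallel decomposition, into a Sylvester equation and a diagonal correction, underlies a recent algorithm for meeting times<sup>15</sup>.

## Conclusion

Detailed balance reduces the mean-field fixation problem to comparing the two ends of a trajectory. For four rules, the balancing weights form a gradient to first order, and the closed formulas follow. For death-birth updating this can fail when the two random walks do not commute, which accounts for the correction $\kappa$. In the stochastic process, each strategy change adds one explicit term to the same calculation.

## Methods

We write $DG(s)[z]$ for the derivative of $G$ at $s$ in the direction $z$. Put

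$$A=M(rQ-I),\qquad a=\mu(r-1),\qquad \sigma=\|s-\pi(s)\mathbf 1\|,$$

so that $A\mathbf 1=a\mathbf 1$. By connectivity, $L$ is positive semidefinite with kernel spanned by $\mathbf 1$. Let $\gamma$ be its least positive eigenvalue. Since $L\exp(-tL)$ decays exponentially, the integral (3) converges, and $\Psi$ vanishes on constant vectors. Uniformly on $[0,1]^N$, Table 1 gives

$$v=-Ls+O(\delta\sigma),\qquad U=\mathbf 1+\delta As+O(\delta^2).\tag{6}$$

**Detailed balance and the conserved quantity**

For the five rules in order, the product $U_i\lambda_{eij}$ equals

$$F_iF_j,\qquad F_iF_j,\qquad \frac{2F_iF_j}{F_i+F_j},\qquad \frac{F_iF_j}{\bar F_e},\qquad \bar F_e.$$

Each expression is symmetric in $i$ and $j$. By (1), so is $\pi_iU_iT_{ij}$, and therefore

$$\langle U,v\rangle=\sum_{i\ne j}\pi_iU_iT_{ij}(s_j-s_i)=0.\tag{7}$$

Define

$$\Phi(s)=\langle s,As\rangle+r\Psi(s),\qquad H(s)=\pi(s)+\frac\delta2\Phi(s).$$

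If $M$ commutes with $Q$, then $A$ is self-adjoint and $\Psi=0$, so $D\Phi(s)[v]=2\langle As,v\rangle$.

In general, $A-A^*=r(MQ-QM)$. Differentiating (3) along the neutral flow $\dot s=-Ls$ gives $rD\Psi(s)[Ls]=\langle(A-A^*)s,Ls\rangle$. Adding the derivative $\langle(A+A^*)s,Ls\rangle$ of the first term of $\Phi$, we obtain

$$D\Phi(s)[Ls]=2\langle As,Ls\rangle.\tag{8}$$

By (6), it follows that $D\Phi(s)[v]=2\langle As,v\rangle+O(\delta\sigma)$. In every case, (6) and (7) now yield the conservation law

$$DH(s)[v]=\langle\mathbf 1+\delta As,v\rangle+O(\delta^2\sigma)=\langle U,v\rangle+O(\delta^2\sigma)=O(\delta^2\sigma).\tag{9}$$

**Derivation of the mean-field thresholds**

The cube $[0,1]^N$ is invariant under (2), because $v_i\ge0$ where $s_i=0$ and $v_i\le0$ where $s_i=1$. For small $\delta$, (6) gives

$$\frac{d}{dt}\sigma^2=-2\langle s,Ls\rangle+O(\delta\sigma^2)\le-\gamma\sigma^2.$$

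Hence $\int_0^\infty\sigma\,dt=O(1)$. Since $v=O(\sigma)$, the solution from $\mathbf 1_u$ converges to a constant vector $\rho_u\mathbf 1$. Integrating (9) shows that $H(\rho_u\mathbf 1)=H(\mathbf 1_u)+O(\delta^2)$, that is,

$$\rho_u+\frac\delta2a\rho_u^2=\pi_u+\frac\delta2\Phi(\mathbf 1_u)+O(\delta^2).$$

In particular $\rho_u=\pi_u+O(\delta)$. The definitions give

$$\Phi(\mathbf 1_u)-a\pi_u^2=r\beta_u-\alpha_u,\tag{10}$$

so $\rho_u=\pi_u+\frac\delta2(r\beta_u-\alpha_u)+O(\delta^2)$. Averaging over $u$ proves (4).

This is the same mean-field quantity as in ref. 4. The first-order coefficient displayed there for HDB is the average over $u$ of $\int_0^\infty\langle s,(I-P^2)f\rangle\,dt$, with $s=\exp(-tL)\mathbf 1_u$. The integrand is $\langle Ls,As\rangle$, so by (8) and (10) the integral equals $(r\beta_u-\alpha_u)/2$. A different unit of time in that integral changes only a positive common factor.

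**Vanishing of the correction and sign of the denominator**

It remains to prove the last assertion of Theorem 1. The matrices $M$ and $Q$ commute for every rule other than HDB. They also commute for HDB when all orders equal $g$, since then $gQ=I+(g-1)P$. In these cases $\kappa=0$. For HDB with equal hyperdegrees, $\pi_i=1/N$ and

$$\kappa=\frac1N\int_0^\infty\operatorname{tr}\big(L\exp(-2tL)(PQ-QP)\big)\,dt=0,$$

because $P$ commutes with $L=I-P$.

For the sign of $\beta$, note that

$$\langle x,Qx\rangle=\frac1K\sum_ew_eg_e\bar x_e^2,\qquad \langle x,(I+P)x\rangle=\frac12\sum_{i,j}\pi_iP_{ij}(x_i+x_j)^2.$$

Thus $M$ and $Q$ are positive semidefinite. Moreover $\ker M\subseteq\ker Q$: for $M=I+P$, sum the relations $x_i+x_j=0$ over the pairs in each hyperedge, and for the other rules the inclusion is immediate.

The vectors $z^i=\mathbf 1_i-\pi_i\mathbf 1$ span $\mathbf 1^\perp$. If $M$ and $Q$ commute, then $MQ$ is positive semidefinite and $\beta=\sum_i\langle z^i,MQz^i\rangle$. If the hyperdegrees are equal, then $N\beta$ is the trace on $\mathbf 1^\perp$ of the product of the positive semidefinite operators $M$ and $Q$. In both cases $\beta\ge0$, with equality only if $MQz^i=0$ for all $i$.

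Equality would give $Q^2z^i=0$, hence $Qz^i=0$, so $z^i$ would average to zero on every hyperedge. But its average on a hyperedge missing $i$ is $-\pi_i$. Therefore $\beta>0$ unless every hyperedge is $\mathcal V$. This completes the proof of Theorem 1. ∎

**Fixation in the stochastic process**

In a binary state, vertex $i$ changes strategy at rate $q_i=\sum_{j\ne i}T_{ij}|s_j-s_i|$, and $v_i=(1-2s_i)q_i$. Let $G$ be a polynomial of degree at most two, with homogeneous quadratic part $G_2$. Taylor's formula is exact, so the generator of the chain sends $G$ to

$$DG(s)[v]+\sum_iq_i(s)\,G_2(\mathbf 1_i).\tag{11}$$

By connectivity, the finite chain is absorbed at $\mathbf 0$ or $\mathbf 1$. The expected occupation times of its transient states are the entries of the inverse of a matrix that is smooth in $\delta$ and invertible at $\delta=0$. Thus the expected absorption time is $O(1)$, and the expected number of changes $\mathbb E\int_0^\infty q_i\,dt$ is within $O(\delta)$ of its neutral value.

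Take $G=H$, integrate the expectation of (11) until absorption (Dynkin's formula), and sum over the $N$ initial states $\mathbf 1_u$. By (9),

$$N\rho_{\rm C}\Big(1+\frac{\delta a}2\Big)=1+\frac\delta2\sum_i\tau_i\Phi(\mathbf 1_i)+O(\delta^2).\tag{12}$$

At $\delta=0$ we have $N\rho_{\rm C}=1$ and $\pi(v)=0$, so the same step with $G=\pi(s)^2$ gives $\sum_i\tau_i\pi_i^2=1$. Substituting this identity and (10) into (12) proves Theorem 2. ∎

To compute the weights, let $d_{ij}=\sum_u\mathbb E_{\mathbf 1_u}^{\delta=0}\int_0^\infty|s_i-s_j|\,dt$. Dynkin's formula for $|s_i-s_j|$ and the definition of $\tau_i$ give

$$d_{ii}=0,\qquad d_{ij}=1+\frac12\sum_l(W_{il}d_{lj}+W_{jl}d_{il})\quad(i\ne j),\qquad \tau_i=1+\sum_jW_{ij}d_{ij}.\tag{13}$$

These are the equations for coalescence and remeeting times<sup>8</sup>.

**Two counterexamples**

*The HDB correction.* Take the unit-weight hyperedges $\{1,2,3\}$ and $\{3,4\}$. Then $\pi=(1,1,2,1)/5$ and

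$$P=\frac14\begin{pmatrix}0&2&2&0\\2&0&2&0\\1&1&0&2\\0&0&4&0\end{pmatrix},\qquad Q=\frac1{12}\begin{pmatrix}4&4&4&0\\4&4&4&0\\2&2&5&3\\0&0&6&6\end{pmatrix}.$$

With $x=(s_1+s_2)/2-s_3$ and $y=s_4-s_3$, we find

$$(PQ-QP)s=\frac{(-y,\,-y,\,y-x,\,2x)}{24},\qquad \langle Ls,(PQ-QP)s\rangle=\frac{x^2+xy-y^2}{120}.$$

The neutral flow satisfies $\dot x=-x-y/2$ and $\dot y=-x/2-3y/2$, under which $x^2+xy-y^2$ decays at the exact rate $5/2$. Hence $\Psi=(x^2+xy-y^2)/300$ and

$$\kappa=\frac{1/4+1/4+1-1}{300}=\frac1{600}.$$

Since $\tilde N=25/7$, $\langle g\rangle=5/2$ and $\theta^{(1,1)}=19/60$, we obtain $\alpha=264/600$ and $\beta=94/600+\kappa=95/600$, as stated in Results.

*The stochastic thresholds.* Give the hyperedges $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ the weights $1$, $1$ and $2$. Then $\pi=(2,3,3)/8$, $Q=(I+P)/2$, and $P^2$ has diagonal $(1/3,\,11/18,\,11/18)$. For $W=P$, symmetry gives $d_{13}=d_{12}$, and (13) becomes

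$$d_{12}=1+\frac{d_{23}}4+\frac{d_{12}}3,\qquad d_{23}=1+\frac{d_{12}}3.$$

Thus $d_{12}=15/7$, $d_{23}=12/7$ and $\tau=(22,20,20)/7$. Taking $W=Q$ only halves the neutral rates, so it leaves $\tau$ unchanged. Equations (4) and (5) give Table 3.

| Rule | Mean-field threshold | Stochastic threshold |
|---|---|---|
| HDB, GMC | $15/4$ | $26/7$ |
| HIM | $78/19$ | $134/33$ |
| HPC, GIC | $21/5$ | $54/13$ |

**Table 3. Critical enhancement factors on the weighted triangle.**
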